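# Approximating $L_p$ Isotonic Regression by Randomly Weighted Strict $L_\infty$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Strict $L_\infty$ isotonic regression is the limit of $L_p$ isotonic regression as $p$ tends to infinity. We ask whether one can go back: can the weights be chosen, without seeing the data, so that the strict regression is nearly optimal for a given finite $p$? For $1<p<\infty$, give the vertices independent weights distributed as $X^{-1/(p-1)}$, where $X$ is exponential. Then, for every directed acyclic graph and all data, the expected sum of the $p$th powers of the residuals is at most twice the minimum. On general graphs no data-independent weights improve the constant 2. The same weights give a bounded approximation ratio for $L_q$, $1\le q<\infty$, if and only if $q\ge p$. In contrast, on some graphs of $n$ vertices, fixed weights lose a factor of $\Omega(n)$, and the five other standard $L_\infty$ regression mappings lose a factor of $\Omega(\sqrt n)$ under every data-independent distribution of weights.

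**Keywords:** isotonic regression; strict approximation; supremum norm; random weights; approximation ratio

**AMS Classifications:** 62G08, 68W20, 68W25

## 1 Introduction

Isotonic regression fits data by a function that is only required to respect a given partial order [1]. Under the supremum norm there are usually many optimal fits. Stout [2] singled out one, called Strict, which is the limit of the $L_p$ regressions as $p\to\infty$ (the convergence goes back to Ubhaya [3]). He showed that it shares properties with $L_p$ regression that the other standard choices lack. Later work has mainly concerned its computation and its analogues for other norms [4–6].

The limit says little about a fixed $p$. Consider the $n$ consecutive values $1,0,\dots,0$. With unit weights, Strict is the constant $1/2$ and has squared error $n/4$, while the least squares fit is the constant $1/n$ and has squared error below 1. A small weight on the first value would fix this, but choosing it requires knowing where the outlier is. Are there weights that work for all data?

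There are, provided that they are random. Give each vertex the weight $1/X$, where the $X$'s are independent exponential variables. In the example, Strict becomes a random constant whose median is exactly $1/n$ and whose expected squared error is less than twice the minimum. We show that a factor of 2 holds for every partial order and all data and, with the exponent of $X$ adjusted, for every $1<p<\infty$. In terms of norms the factor is $2^{1/p}$, compared with the $n^{1/p}$ that unit weights guarantee. We are not aware of an earlier bound of this kind that is independent of $n$.

The upper bound draws on three known ideas. Isotonic regression is often analyzed one threshold at a time [7, 8]. Veldt [9] showed that the complement of a random greedy independent set is, in expectation, a 2-approximate weighted vertex cover, using a charging argument related to that of Ailon, Charikar and Newman [10]. Lemma 3.2 is a form of his argument. Finally, scaling coordinates by $X^{-1/p}$ is a standard way to convert $L_p$ norms to $L_\infty$ norms [11], and it embeds subspaces with distortion polynomial in their dimension [12]. For our problem that exponent gives an unbounded ratio, and we use $X^{-1/(p-1)}$ instead.

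Section 3 proves the upper bound and determines the norms for which a given exponent works. Section 4 shows that 2 is optimal, even for weights that are correlated and designed for the graph. Section 5 shows that the result fails without randomness, and fails for the other regression mappings studied in [2]. Section 6 contains an extension and an open question.

## 2 Basics

Let $G=(V,E)$ be a directed acyclic graph (DAG) with $n$ vertices, and write $u\prec v$ if $u\ne v$ and there is a path from $u$ to $v$. A real function $g$ on $V$ is *isotonic* if $u\prec v$ implies $g(u)\le g(v)$. The data is a real function $f$ on $V$.

Two positive weight functions appear. The first, $a$, specifies the problem to be solved. For $1\le q<\infty$ let
$$D_q(g)=\sum_{v\in V}a(v)\,|f(v)-g(v)|^q,$$
and let $\mathrm{OPT}_q$ be the minimum of $D_q$ over isotonic functions. All of our lower bounds use $a=1$.

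The second, $w$, is the one given to the $L_\infty$ regression. The *error* of the value $c$ at $v$ is $\mathrm{err}(c,v)=w(v)|f(v)-c|$. An *$L_\infty$ regression* of $(f,w)$ is an isotonic function whose largest error is as small as possible.

### 2.1 Regression Mappings

A *regression mapping* selects an $L_\infty$ regression for each $(f,w)$. Put
$$\mathrm{wmean}(u,v)=\frac{w(u)f(u)+w(v)f(v)}{w(u)+w(v)},\qquad \text{err-mean}(u,v)=\frac{w(u)w(v)\,|f(u)-f(v)|}{w(u)+w(v)}.$$
The optimal $L_\infty$ error, $\epsilon$, is the largest err-mean of a pair $u\preceq v$ with $f(u)\ge f(v)$. The standard mappings are as follows [2, 13]. $\mathrm{Basic}(x)$ is the wmean of a pair of largest err-mean among those with $u\preceq x\preceq v$ and $f(u)\ge f(v)$. Further,
$$\mathrm{Prefix}(x)=\min_{v\succeq x}\max_{u\preceq v}\mathrm{wmean}(u,v),$$
$$\mathrm{Min}(x)=\max_{u\preceq x}\Big(f(u)-\frac{\epsilon}{w(u)}\Big),\qquad \mathrm{Max}(x)=\min_{v\succeq x}\Big(f(v)+\frac{\epsilon}{w(v)}\Big),$$
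and $\mathrm{Avg}=(\mathrm{Min}+\mathrm{Max})/2$.

By Theorems 3.1 and 3.2 of [2], $S=\mathrm{Strict}(f,w)$ is the unique isotonic function whose errors, sorted in decreasing order, are lexicographically least. We need only one consequence of this:

**(S)** If an isotonic function $g$ agrees with $S$ outside a nonempty set $Y$, then the largest error of $g$ on $Y$ is at least the largest error of $S$ on $Y$.

### 2.2 Thresholds

Let $c$ be a number that is not a value of $f$. A vertex $v$ is *high* if $f(v)>c$ and *low* if $f(v)<c$. A high vertex $u$ and a low vertex $v$ *conflict* if $u\prec v$. The threshold $c$ is *regular* if $\mathrm{err}(c,u)\ne\mathrm{err}(c,v)$ whenever $u$ is high and $v$ is low. For fixed $(f,w)$, all but finitely many thresholds are regular.

A function $g$ *crosses* $c$ at $v$ if $c$ lies strictly between $f(v)$ and $g(v)$. Thus
$$D_q(g)=\int_{-\infty}^{\infty}\ \sum_{v:\ g\text{ crosses }c\text{ at }v} q\,a(v)\,|f(v)-c|^{q-1}\,dc. \tag{1}$$

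## 3 Strict Regression with Random Weights

Let $X_v$, $v\in V$, be independent exponential variables of mean 1. For $1<p<\infty$ define
$$w_p(v)=\big(a(v)/X_v\big)^{1/(p-1)},\qquad S_p=\mathrm{Strict}(f,w_p).$$
These weights depend on neither $f$ nor the edges of $G$. Lemma 3.1 shows that Algorithm A finds the vertices where Strict crosses a given threshold. Lemma 3.2 analyzes the algorithm for the weights $w_p$, and Theorem 3.1 combines the thresholds.

### 3.1 Strict at a Single Threshold

```
for each v in V, in order of nonincreasing err(c,v)
    if v conflicts with a vertex already marked "kept"
        then mark v "moved"
        else mark v "kept"
end for
```

Algorithm A: Scan of $(f,w)$ at Threshold $c$

**Lemma 3.1** *For any $(f,w)$ and any regular $c$, $\mathrm{Strict}(f,w)$ crosses $c$ at exactly the vertices that Algorithm A marks as moved.*

**Proof:** Write $S=\mathrm{Strict}(f,w)$ and $e(v)=\mathrm{err}(c,v)$.

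Claim: if $u$ is high and $S(u)\le c$, then $u$ conflicts with a vertex $v$ such that $S(v)\le c$ and $e(v)>e(u)$.

Let $Y=\{x\succeq u:S(x)\le c\}$, and let $v$ maximize $e$ on $Y$. Suppose that $v$ is high. By regularity all maximizers are high. For small $\delta>0$, changing $S$ to $c+\delta$ on $Y$ leaves it isotonic and makes every error on $Y$ less than $e(v)$. The error of $S$ at $v$ is at least $e(v)$, which contradicts (S). Hence $v$ is low, and regularity gives $e(v)>e(u)$. This proves the claim.

Symmetrically, a low vertex $v$ with $S(v)\ge c$ conflicts with a vertex $u$ such that $S(u)\ge c$ and $e(u)>e(v)$.

If $S$ took the value $c$, we could apply one of these statements to a vertex maximizing $e$ on $\{S=c\}$. Since $S$ is isotonic, this would give a vertex of the same set with larger $e$. So $S$ never equals $c$, and the two statements show that every crossed vertex conflicts with an uncrossed vertex scanned earlier. Conversely, two conflicting vertices cannot both be uncrossed, because $S$ is isotonic.

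Thus a vertex is crossed if and only if it conflicts with an earlier uncrossed vertex. The lemma follows by induction along the scan. $\square$

### 3.2 The Expected Error

With the weights $w_p$, upward and downward crossings balance along each conflicting pair.

**Lemma 3.2** *Let $c$ not be a value of $f$. Put $\lambda(v)=a(v)|f(v)-c|^{p-1}$, and let $P(v)$ be the probability that $S_p$ crosses $c$ at $v$. Then, for every isotonic function $\phi$,*
$$\sum_{u\text{ high}}\lambda(u)P(u)\phi(u)\ \le\sum_{v\text{ low}}\lambda(v)P(v)\phi(v).$$

**Proof:** We have $\mathrm{err}(c,v)^{-(p-1)}=X_v/\lambda(v)$. So $c$ is almost surely regular, and Algorithm A scans the vertices in the order of independent exponential clocks with rates $\lambda(v)$.

Divide the scan into rounds, one for each kept vertex. At the start of a round, let $R$ be the set of vertices that have not been kept and conflict with no vertex kept so far. By memorylessness, the next vertex kept is $x\in R$ with conditional probability $\lambda(x)/\lambda(R)$, where $\lambda(R)=\sum_{y\in R}\lambda(y)$. Say that $x$ *removes* the members of $R$ that conflict with it. Every moved vertex is removed exactly once, and no kept vertex is removed.

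For a conflicting pair $u,v$ let
$$z_{uv}=\mathbf E\sum_{\text{rounds}}\frac{\mathbf 1[u,v\in R]}{\lambda(R)} .$$
Then $u$ removes $v$ with probability $\lambda(u)z_{uv}$, and $v$ removes $u$ with probability $\lambda(v)z_{uv}$. By Lemma 3.1, the right side of the stated inequality minus the left side is
$$\sum_{u\prec v\text{ conflicting}}\lambda(u)\lambda(v)\,z_{uv}\,\big(\phi(v)-\phi(u)\big)\ \ge\ 0. \qquad\square$$

This explains the exponent. At every threshold simultaneously, the rate of a vertex's clock is proportional to its term in (1) for $q=p$.

**Proposition 3.1** *For every isotonic function $g$ and every nondecreasing $h:\mathbb R\to\mathbb R$,*
$$\mathbf E\sum_{v\in V}a(v)\int_{f(v)}^{S_p(v)}|c-f(v)|^{p-1}\,h(c-g(v))\,dc\ \le\ 0,$$
*where the integrals are oriented.*

**Proof:** For fixed $c$, the function $\phi(v)=-h(c-g(v))$ is isotonic. A crossed low vertex contributes $-\lambda(v)\phi(v)$ to the integrand at $c$, and a crossed high vertex contributes $\lambda(v)\phi(v)$. By Lemma 3.2 the expected total is nonpositive. There are no crossings outside $[\min f,\max f]$, so Fubini's theorem allows us to integrate over $c$. $\square$

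**Theorem 3.1** *For every DAG, all data $f$, all positive weights $a$, and every $1<p<\infty$,*

1. $\mathbf E\,D_p(S_p)\le 2\,\mathrm{OPT}_p$,
2. $\mathbf E\,D_q(S_p)\le 2^q\,\mathrm{OPT}_q$ *whenever $p<q<\infty$.*

**Proof:** Let $q\ge p$, let $g$ attain $\mathrm{OPT}_q$, and apply Proposition 3.1 with $h(t)=\mathrm{sgn}(t)|t|^{q-p}$. At a vertex $v$, write $d=|S_p(v)-f(v)|$ and $r=|g(v)-f(v)|$. Since $h$ is odd and nondecreasing, the integral at $v$ is at least
$$J(d)=\int_0^d t^{p-1}h(t-r)\,dt .$$

If $q=p$ then $h(t-r)\ge 1-2\cdot\mathbf 1[t\le r]$, so $J(d)\ge(d^p-2r^p)/p$. Multiplying by $a(v)$, summing, and taking expectations gives 1).

For 2), note that $J(2r)\ge0$, because $h$ is odd and $t^{p-1}$ is nondecreasing. Also, $t-r\ge t/2$ when $t\ge2r$, and $t-r\le t/2$ when $t\le 2r$. Whichever side of $2r$ contains $d$, we therefore have
$$J(d)\ \ge\int_{2r}^d t^{p-1}h(t-r)\,dt\ \ge\int_{2r}^d t^{p-1}h(t/2)\,dt=\frac{2^{p-q}}{q}\big(d^q-2^qr^q\big).$$
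Summing as before gives 2). $\square$

The restriction $q\ge p$ is necessary. In particular, the customary weights $X_v^{-1/p}$, which are $w_{p+1}$ when $a=1$, do not work for $L_p$.

**Proposition 3.2** *If $1\le q<p$, then $\mathbf E\,D_q(S_p)/\mathrm{OPT}_q$ is unbounded, even for stars with $a=1$.*

**Proof:** Fix an integer $k\ge1$. Take a center of value 1 that precedes $M^{j+1}$ leaves of value $j/k$ for each $0\le j<k$. Lowering the center to 0 shows that $\mathrm{OPT}_q\le1$.

Let $j/k<c<(j+1)/k$. All low leaves are moved if the center is scanned before them, which has probability
$$\frac{(1-c)^{p-1}}{(1-c)^{p-1}+\sum_{i\le j}M^{i+1}(c-i/k)^{p-1}} .$$
As $M\to\infty$, the expected contribution of the leaves of value $j/k$ to the integrand of (1) therefore tends to
$$q(1-c)^{p-1}(c-j/k)^{q-p}\ \ge\ q(1-c)^{p-1}k^{p-q}.$$
By Fatou's lemma, $\liminf_M\mathbf E\,D_q(S_p)\ge(q/p)k^{p-q}$, and $k$ is arbitrary. $\square$

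### 3.3 The Limit as $p\to1$

As $p$ decreases to 1 the ratios between the weights become extreme, and Strict reduces to Algorithm B. When $a=1$ this algorithm visits the vertices in uniformly random order. The values assigned so far are always isotonic, so the interval it uses is nonempty.

```
for each v in V, in order of increasing X_v / a(v)
    lo = max{ S_1(u) : u ≺ v, u already visited }     {-∞ if none}
    hi = min{ S_1(u) : u ≻ v, u already visited }     {+∞ if none}
    S_1(v) = the point of [lo, hi] nearest to f(v)
end for
```

Algorithm B: The Limiting Regression $S_1$

**Proposition 3.3** *Almost surely $S_p\to S_1$ as $p\downarrow1$. Proposition 3.1 and Theorem 3.1 also hold for $p=1$. In particular, for every convex $\Phi:\mathbb R\to\mathbb R$ and every isotonic $g$,*
$$\mathbf E\sum_v a(v)\,\Phi\big(S_1(v)-g(v)\big)\le\sum_v a(v)\,\Phi\big(f(v)-g(v)\big).$$

**Proof:** Let $c$ not be a value of $f$. The function $S_1$ crosses $c$ at a low vertex $v$ exactly when some earlier $u\prec v$ has $S_1(u)>c$. The earliest such $u$ is high, since otherwise it would itself have an earlier predecessor with value above $c$. So $v$ is crossed exactly when it conflicts with an earlier uncrossed vertex, and the same holds for high vertices.

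Thus the crossings are given by Algorithm A, run in order of increasing $X_v/a(v)$. Almost surely these numbers are distinct, and then this is also the scan order for $w_p$ at $c$ once $p$ is close to 1. The convergence follows. The proofs in Section 3.2 apply with $\lambda=a$, and the last inequality is Proposition 3.1 with $h$ the right derivative of $\Phi$. $\square$

The corresponding inequality for least squares isotonic regression, which needs no expectation, is classical [1].

## 4 The Factor 2 Is Optimal

We now allow any joint distribution of the weights, chosen with full knowledge of $G$ and $p$. The hard data has roughly $\alpha$ units of ones preceding $\beta$ units of zeros, where $\alpha$ and $\beta$ are random. We arrange that the amounts of the two kinds moved by Algorithm A follow a path that is independent of $\alpha$ and $\beta$, until one kind runs out. Lemma 4.1 shows that every such path loses a factor of nearly 2. Lemma 4.2 constructs the graphs, and Lemma 4.3 hides them in a single DAG.

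### 4.1 Stopped Paths

Here a *path* is a continuous curve $(x(t),y(t))$ that starts at the origin, has nondecreasing coordinates, and has $x+y\to\infty$. Given $\alpha,\beta>0$, its *stopping point* $(x^*,y^*)$ is its first point with $x=\alpha$ or $y=\beta$.

Fix $K\ge2$. Let $\alpha$ and $\beta$ be independent, each distributed as $\min\{K,\xi^{-2}\}$ with $\xi$ uniform on $(0,1)$. Thus $\Pr(\alpha>t)=\min\{1,t^{-1/2}\}$ for $0\le t<K$.

**Lemma 4.1** *For all $A,B>0$ and every fixed path,*
$$\mathbf E\min\{A\alpha,B\beta\}\le\sqrt{AB}\,(1+\ln K),\qquad \mathbf E(Ax^*+By^*)\ge2\sqrt{AB}\,\ln\frac{K\min\{A,B\}}{A+B}.$$

**Proof:** The probability that $\min\{A\alpha,B\beta\}>s$ is at most $\min\{1,\sqrt{AB}/s\}$, and is 0 for $s\ge K\sqrt{AB}$. Integrating over $s$ gives the first bound.

For $0\le s<K\min\{A,B\}$, let $(x,y)$ be the point of the path with $Ax+By=s$. Both coordinates are below $K$. By the inequality of arithmetic and geometric means,
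$$\Pr(Ax^*+By^*>s)\ge\Pr(\alpha>x,\ \beta>y)\ge\frac1{\sqrt{(1+x)(1+y)}}\ge\frac{2\sqrt{AB}}{A+B+s}.$$
Integrating over $s$ gives the second bound. $\square$

### 4.2 Graphs That Follow a Path

We call the two sides of a bipartite graph *sources* and *sinks*, and direct its edges from sources to sinks. To *scan* the graph in a given order means to keep each vertex that has no earlier kept neighbor, and to move the others.

**Lemma 4.2** *For every $K\ge2$ there is an integer $N$, and for each $\alpha,\beta\in[1,K]$ a random bipartite graph $H_{\alpha,\beta}$ on $N$ labeled sources and $N$ labeled sinks, such that the following hold with $\nu=N/(K+1)$.*

1. *The expected numbers of nonisolated sources and sinks are at most $\nu(\alpha+1)$ and $\nu(\beta+1)$.*
2. *For every fixed order of the $2N$ labels there is a path, depending only on that order, such that for all $\alpha,\beta$ the scan of $H_{\alpha,\beta}$ moves, in expectation, at least $\nu(x^*-2)$ sources and $\nu(y^*-2)$ sinks.*

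**Proof:** Choose $L\ge4$ with $Ke^{-L/2}<1/2$, and put $Q=(K+1)L$ and $T=e^{2KL}$. A small $\eta>0$, and then a large $N$, will be chosen below.

Each source independently draws $s$ uniformly from $[0,K+1]$. If $s>\alpha+1$ its *size* is 0. Otherwise its size is exponential with rate $e^{Ls}$. Sinks do the same with $\beta$ in place of $\alpha$. Given the sizes, a source of size $z$ and a sink of size $z'$ are joined with probability $1-e^{-\eta zz'}$, independently of all other pairs. Vertices of size 0 are isolated, which gives 1).

*One step of the scan.* Reveal the size of each vertex, and its edges to earlier vertices, only when it is scanned. Let $U$ and $W$ be $\eta$ times the total sizes of the sources and of the sinks kept so far. A source of size $z$ is kept with probability $e^{-zW}$. When a source is scanned, the conditional expected increase of $U$ is therefore
$$\frac{\eta}{K+1}\int_0^{\alpha+1}\frac{e^{Ls}\,ds}{(e^{Ls}+W)^2}=\frac\eta Q F_\alpha(W),\qquad\text{where } F_\alpha(W)=\frac1{1+W}-\frac1{e^{L(\alpha+1)}+W}.$$
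The conditional probability that the source is moved is
$$\frac1{K+1}\int_0^{\alpha+1}\frac{W\,ds}{e^{Ls}+W}=\frac1Q\ln\frac{1+W}{1+We^{-L(\alpha+1)}}\ \ge\ \frac{\min\{\ln(1+W),\,L(\alpha+1)\}-\ln2}{Q}. \tag{2}$$
The inequality is immediate when $1+W\le e^{L(\alpha+1)}$, and it extends to larger $W$ because the left side is increasing. Symmetric formulas hold for sinks.

*The mean dynamics.* We use the usual differential equation approximation [14]. Let each step last time $\eta/Q$, and let $\chi(t)$ be 1 while a source is being scanned and 0 otherwise. Define $\bar U,\bar W$ by
$$\bar U'=\chi F_\alpha(\bar W),\qquad \bar W'=(1-\chi)F_\beta(\bar U),\qquad \bar U(0)=\bar W(0)=0.$$
Take $N$ large enough that at most $N/(4K)$ steps begin by time $T$.

Up to time $T$, the process $(U,W)$ is the Euler scheme for this system with martingale increments added. There are $O(1/\eta)$ increments, each of variance at most $2\eta^2$. The functions $F_\alpha,F_\beta$ are 1-Lipschitz with values in $[0,1]$. Doob's and Gronwall's inequalities now show that, as $\eta\to0$, the largest difference between $(U,W)$ and $(\bar U,\bar W)$ on $[0,T]$ tends to 0 in probability. The estimate is uniform in $\alpha$, $\beta$, $N$ and the order.

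*The path.* Define
$$x(t)=\frac1L\int_0^t\frac{1-\chi(\tau)}{1+\tau}\,d\tau,\qquad y(t)=\frac1L\int_0^t\frac{\chi(\tau)}{1+\tau}\,d\tau .$$
This path depends only on the order. Since $x+y=\ln(1+t)/L$, it reaches its stopping point at a time $t^*<T$.

We compare it with $\bar x=\ln(1+\bar W)/L$ and $\bar y=\ln(1+\bar U)/L$. The product $(1+\bar U)(1+\bar W)$ has derivative at most 1, so it is at most $1+t$. Hence
$$\bar x+\bar y\le x+y. \tag{3}$$
Suppose that $\bar x\le\alpha+\frac12$ and $\bar y\le\beta+\frac12$ throughout $[0,t]$, where $t\le t^*$. On this interval $(1+\bar W)F_\alpha(\bar W)\ge1-e^{-L/2}$, so
$$\bar y'=\frac{\chi\,(1+\bar W)F_\alpha(\bar W)}{L\,(1+\bar U)(1+\bar W)}\ge(1-e^{-L/2})\,y'.$$
As $y\le K$, it follows that $\bar y>y-\frac12$. Similarly $\bar x>x-\frac12$. By (3), we then have $\bar x<x+\frac12\le\alpha+\frac12$ and $\bar y<y+\frac12\le\beta+\frac12$. These inequalities are strict, so by continuity the supposition remains true until $t^*$. Consequently
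$$\bar x(T)>x^*-\tfrac12,\qquad \bar y(T)>y^*-\tfrac12 .$$

*Counting moved vertices.* Choose $\eta$ so small that, with probability at least $1-1/(4K)$, both $\ln(1+W)\ge L(x^*-1)$ and $\ln(1+U)\ge L(y^*-1)$ at time $T$. Since $W$ never decreases, on this event (2) shows that each later source is moved with conditional probability at least $(x^*-\frac54)/(K+1)$. At least $N(1-1/(4K))$ sources come later. As $x^*\le K$, the expected number of moved sources is at least
$$\nu\Big(1-\frac1{4K}\Big)^2\max\{0,\,x^*-\tfrac54\}\ \ge\ \nu(x^*-2).$$
The argument for sinks is the same. $\square$

### 4.3 A Single DAG

Lemma 4.2 requires an order that is independent of the graph being scanned. To obtain this for weights designed for $G$, we let the data select a random induced subgraph. The proof is the standard counting argument for quasi-random graphs [15].

**Lemma 4.3** *For all $N$ and $\gamma>0$ there is a bipartite graph $G$ that contains an induced copy of every bipartite graph $H$ on $N+N$ labeled vertices, and has the following property. For every order of $V(G)$ there is a distribution $\rho$ on orders of the labels such that, for every $H$, the order inherited by a uniformly random induced copy of $H$ is within total variation distance $\gamma$ of $\rho$.*

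**Proof:** Let the sources and the sinks be two copies of $\{0,1\}^k$, and join $u$ to $v$ when their inner product is odd. The matrix $((-1)^{u\cdot v})$ has orthogonal rows of length $2^{k/2}$. Hence, for independent uniform $u,v$ and functions $\phi,\psi$ with values in $[0,1]$,
$$\big|\mathbf E\,\big(\mathbf 1[uv\in E]-\tfrac12\big)\phi(u)\psi(v)\big|\le2^{-k/2}.$$

Choose $N$ sources and $N$ sinks independently and uniformly. Let $\mathcal B$ be any event that restricts each chosen vertex to a prescribed set. Replace the $N^2$ indicators of the edges and nonedges of $H$ by $\frac12$, one at a time, applying the inequality above with the other vertices held fixed. This gives
$$\big|\Pr(\mathcal B\text{ and the adjacency pattern is }H)-2^{-N^2}\Pr(\mathcal B)\big|\le N^22^{-k/2}. \tag{4}$$

Cut the given order into $r$ consecutive blocks of equal size, where $r$ is a power of 2, and record the block of each chosen vertex. There are $r^{2N}$ possible records, each an event of the type $\mathcal B$. By (4), for fixed $r$, conditioning on the pattern $H$ changes the distribution of the record by an amount that tends to 0 as $k\to\infty$. This is uniform in $H$ and in the order.

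Without conditioning, all $2N$ blocks are different with probability at least $1-4N^2/r$. When they are, the vertices are distinct and the record determines their order. Let $\rho$ be the distribution of this order given only that the blocks are different. Taking $r$ large and then $k$ large proves the lemma. $\square$

**Theorem 4.1** *Let $1\le p<\infty$, $0<\delta<1$, and $a=1$. There is a DAG such that, for every probability distribution on its positive weight functions $w$, some nonisotonic $f$ with values in $\{0,1\}$ satisfies*
$$\mathbf E\,D_p(\mathrm{Strict}(f,w))>(2-\delta)\,\mathrm{OPT}_p .$$

**Proof:** Given $K$, take $N$ from Lemma 4.2, and take $G$ from Lemma 4.3 with $\gamma=1/(K+1)$. Generate $f$ as follows. Draw $\alpha,\beta$ as in Section 4.1, then $H_{\alpha,\beta}$, and then a uniformly random induced copy of it in $G$. On the copy, set $f=1$ at sources and $f=0$ at sinks. Off the copy, set $f=0$ at sources and $f=1$ at sinks. For every $0<c<1$, the conflicts are exactly the edges of the copy.

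Put $A=p(1-c)^{p-1}$, $B=pc^{p-1}$, and $I=\int_0^1\sqrt{AB}\,dc>0$.

Giving all nonisolated vertices of the copy a common value $t\in[0,1]$ makes $f$ isotonic. Since $A$ is nonincreasing and $B$ is nondecreasing in $c$,
$$\min_t\big(\alpha(1-t)^p+\beta t^p\big)=\min_t\Big(\int_t^1A\alpha\,dc+\int_0^tB\beta\,dc\Big)=\int_0^1\min\{A\alpha,B\beta\}\,dc.$$
Part 1) of Lemma 4.2, together with Lemma 4.1, gives
$$\mathbf E_f\,\mathrm{OPT}_p\le\nu\,(I\ln K+I+1). \tag{5}$$

Now fix $w$. All but finitely many $c\in(0,1)$ are regular for every possible $f$. For such a $c$, order all vertices of $G$ by nonincreasing key, where a source $u$ has key $w(u)(1-c)$, a sink $v$ has key $w(v)c$, and ties are broken by a fixed rule. This order does not depend on $f$, and on the copy it is a valid order for Algorithm A.

By Lemma 4.3 we may replace the inherited order by one that is independent of $\alpha$, $\beta$ and $H_{\alpha,\beta}$. Doing so changes the expected number of moved vertices on each side by at most $N\gamma=\nu$. By Lemmas 3.1, 4.2 and 4.1, the expected integrand of (1) at $c$ is therefore at least
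$$\nu\Big(2\sqrt{AB}\,\ln\frac{K\min\{A,B\}}{A+B}-3(A+B)\Big).$$
Integrating over $c$ gives
$$\mathbf E_f\,D_p(\mathrm{Strict}(f,w))\ge\nu\,(2I\ln K-C_p), \tag{6}$$
where $C_p$ is finite and depends only on $p$.

For large $K$, the right side of (6) exceeds $2-\delta$ times the right side of (5). Since (6) holds for every $w$, it holds after averaging over $w$, and so some $f$ satisfies the stated inequality. This $f$ is not isotonic, because both sides vanish for isotonic data. $\square$

## 5 Other Regression Mappings

Theorem 3.1 depends both on the randomness and on the choice of Strict among the $L_\infty$ regressions. One DAG shows this.

**Proposition 5.1** *Let $G$ have $m$ sources, each preceding each of $m$ sinks. Let $a=1$ and $1\le p<\infty$.*

1. *For every fixed $w$ there is data with $0<\mathrm{OPT}_p\le1$ for which every $L_\infty$ regression $g$ has $D_p(g)\ge2^{-p}m$.*
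2. *Let $R$ be any of Basic, Prefix, Max, Min and Avg. For every distribution of $w$ there is data with $0<\mathrm{OPT}_p\le1$ for which $\mathbf E\,D_p(R(f,w))\ge4^{-p}\lfloor\sqrt m\rfloor/2$.*

**Proof:** Given a sink $v$ and a nonempty set $Y$ of sources, let $f$ be 1 on $Y$ and on all sinks other than $v$, and 0 elsewhere. Raising $f(v)$ to 1 shows that $\mathrm{OPT}_p\le1$. If $w(v)\ge w(u)$ for all $u\in Y$, then $\epsilon\le w(v)/2$. Every $L_\infty$ regression $g$ is then at most $1/2$ at $v$, and hence on $Y$, so
$$D_p(g)\ge2^{-p}|Y|. \tag{7}$$

Reversing the edges and replacing $f$ by $1-f$ exchanges sources with sinks, and Min with Max. For 1) we may therefore assume that a heaviest vertex $v$ is a sink. Apply (7) with $Y$ the set of all sources.

For 2), the same symmetry lets us assume that $R\ne\mathrm{Min}$. Let $k=\lfloor\sqrt m\rfloor$. Let $\theta$ be the probability that $w(u)\ge w(v)$, where the source $u$ and the sink $v$ are uniform and independent of each other and of $w$.

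If $\theta\le1/(2k)$, choose $v$ and a $k$-element set $Y$ uniformly at random. By the union bound, (7) applies with probability at least $1/2$.

If $\theta>1/(2k)$, let $f$ be 1 at a uniformly random source $u$ and 0 elsewhere, so again $\mathrm{OPT}_p\le1$. Consider a sink $v$ with $w(v)\le w(u)$. Both Basic and Prefix equal $w(u)/(w(u)+w(v))\ge1/2$ at $v$, and $\mathrm{Max}(v)=\epsilon/w(v)$ is at least this large. Also $\mathrm{Min}(v)\ge1-\epsilon/w(u)\ge0$, so $\mathrm{Avg}(v)\ge1/4$. The expected number of such sinks is $m\theta\ge k/2$.

In both cases the bound holds on average over the data, and hence for some choice of it. $\square$

## 6 Final Remarks

Strict differs from the other mappings only in how it chooses among fits with the same largest error. Proposition 5.1 and Theorem 3.1 show that this choice can decide whether the $L_p$ approximation ratio grows polynomially with $n$ or stays at most 2. Our results concern the regression produced, and we claim no improvement in running time. $L_p$ isotonic regression can be approximated much more closely in almost linear time by flow methods [16].

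The bounds are in expectation. Since $D_p(S_p)\ge\mathrm{OPT}_p$, Markov's inequality shows that the best of $k$ independent draws exceeds $(2+\delta)\mathrm{OPT}_p$ with probability at most $(1+\delta)^{-k}$.

Stout [2, Section 6] observes that Strict extends to general penalty functions, and the factor 2 extends with it. Let each loss $\ell_v$ be strictly convex and differentiable, with minimum 0 at $f(v)$, and use the penalty $|\ell_v'(c)|/X_v$ in place of $\mathrm{err}(c,v)$. Lemma 3.1 uses only that the penalty is continuous and strictly increases away from $f(v)$. Lemma 3.2 holds with $\lambda(v)=|\ell_v'(c)|$. Taking $h=\mathrm{sgn}$ then gives $\mathbf E\sum_v\ell_v(S(v))\le2\sum_v\ell_v(g(v))$ for every isotonic $g$.

Finally, the DAG in Theorem 4.1 is large and far from linear. We do not know the best constant achievable by data-independent weights on linear orders, trees, or grids of fixed dimension.
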